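\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{Two-sided Matrix Regression via Weyl's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the model $Y=A^*XB^*+E$, Bettache and Butucea solved the rank-constrained least squares problem explicitly and proved an oracle inequality for the resulting predictor. We give a simpler proof of this theorem. Weyl's inequality bounds each singular value of the prediction error, and the oracle inequality follows by summing the squares of these bounds. The argument needs no comparison of empirical risks, no trace duality and no implicit inequality for the risk. We also give short proofs of the oracle inequalities for their rank-adaptive, data-driven and nuclear norm penalized predictors.
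\end{abstract}

\section{Introduction}

A data table, such as economic indicators by country or ratings by customer, often has linear structure along both its rows and its columns. Two-sided regression predicts such a table by letting one unknown matrix act on each side of a table of features. Its basic guarantee is that the least squares predictor of rank $r$ does almost as well as the best predictor of that rank, whatever the rank of the signal. We show that this can be read directly from the singular values of the error.

{\bf Model.} Following Bettache and Butucea \cite{BB}, we consider a response $Y\in\mathbb{R}^{n\times p}$ and a known nonzero design $X\in\mathbb{R}^{m\times q}$ such that
\begin{equation}\label{eq:model}
Y=M^*+E,\qquad M^*=A^*XB^*,
\end{equation}
where $A^*\in\mathbb{R}^{n\times m}$ and $B^*\in\mathbb{R}^{q\times p}$ are unknown. The entries of $E$ are independent, centered and $\sigma$-sub-Gaussian, that is, $\E\, e^{uE_{ij}}\le e^{u^2\sigma^2/2}$ for all real $u$.

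The least squares predictor of rank $r$ is the truncated singular value decomposition (SVD) $[Y]_r$ of $Y$. The main theorem of \cite{BB} (Theorem 2.1 there, restated as Corollary 2.2) therefore rests on a deterministic bound
\begin{equation}\label{eq:shape}
\|M^*-[Y]_r\|_F^2\le a\sum_{k>r}\sigma_k(M^*)^2+b\,r\,\|E\|_{op}^2,
\end{equation}
which is proved there with $(a,b)=(9,12)$.

That proof follows Bunea, She and Wegkamp \cite[Theorem 5]{BSW}, who obtain a family of pairs $(a,b)$ containing $(9,12)$ and $(4,12)$. One compares the empirical risks of $[Y]_r$ and $[M^*]_r$ by the Eckart--Young theorem and expands the squares. The cross term is bounded by trace duality, the Cauchy--Schwarz inequality and the triangle inequality. The risk then appears on both sides, and two weighted Young inequalities isolate it. Giraud \cite{Giraud} and Klopp \cite{Klopp} also compare empirical risks in their analyses of rank penalization; Klopp shortens the last step by completing a square. More recently, Zheng, Jedra and Prouti\`ere \cite[Lemma 5.2]{ZJP} gave a bound in terms of a Ky Fan norm of the noise, from which they deduce \eqref{eq:shape} with $(18,18)$.

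When $\rank M^*\le r$, a quicker argument is well known, see \cite[proof of Theorem 1.1]{KMO} or \cite[(3)]{LHZ}. The error has operator norm at most $2\|E\|_{op}$ and rank at most $2r$, so its squared Frobenius norm is at most $8r\|E\|_{op}^2$. For a general signal one may first truncate $M^*$, as Rigollet and H\"utter \cite{RH} do for hard thresholding. At a fixed rank, however, this produces a term $r\,\sigma_{r+1}(M^*)^2$, which can be $r$ times larger than the sum in \eqref{eq:shape}.

{\bf Contributions.} We extend the quick argument to signals of any rank, at essentially the same length. Its two ingredients, on the operator norm and on the rank of the error $D=[Y]_r-M^*$, are replaced by
$$
\sigma_k(D)\le\sigma_{r+k}(M^*)+2\|E\|_{op}
\qquad\text{and}\qquad
\sigma_{2r+k}(D)\le\sigma_{r+k}(M^*),\qquad k\ge1.
$$
Both are immediate from Weyl's inequality. As the index on the right moves with $k$, each singular value of $M^*$ is counted at most twice when we sum the squares, and we get \eqref{eq:shape} with $(a,b)=(4,12)$.

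The main theorem is stated in Section~\ref{sec:rank}, followed by its adaptive versions. Section~\ref{sec:nuclear} treats the nuclear norm penalty. The proofs are in Section~\ref{sec:proofs}. They use two textbook facts, Weyl's inequality and a tail bound for $\|E\|_{op}$, whose standard proofs are recalled in Section~\ref{sec:aux}.

The predictors and the form of the statements are due to \cite{BB}. Our contribution is the proofs, and we do not try to optimize constants. Comparing singular values index by index is the classical route to the Eckart--Young theorem, and it is also used in matrix sketching, e.g.\ in \cite{Yang}. We are not aware of an earlier derivation of \eqref{eq:shape} from the two bounds above.

{\bf Notations.} We write $[r]=\{1,\dots,r\}$, and $\wedge$, $\vee$ for minimum and maximum. For each matrix $S$, of rank $r_S$, we fix an SVD $S=U_S\Sigma_SV_S^\top$ with $U_S$ and $V_S$ square and orthogonal. The singular values $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ are extended by zeros to all indices. Thus $\|S\|_{op}=\sigma_1(S)$ and $\|S\|_F^2=\sum_{k\ge1}\sigma_k(S)^2$. The matrix $[S]_r$ retains the first $r$ terms of the SVD, so that
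$$
\sigma_k(S-[S]_r)=\sigma_{r+k}(S),\qquad k\ge1.
$$
We denote by $\Diag_{n,m}(d_k,\,k\le r)$ the $n\times m$ matrix whose first $r$ diagonal entries are $d_1,\dots,d_r$ and whose other entries vanish. In the model \eqref{eq:model} we set
$$
N=n\wedge p\wedge r_X,\qquad s_k=\sigma_k(M^*),\qquad \tau_r=\sum_{k>r}s_k^2,\qquad \delta=\|E\|_{op}.
$$
Note that $s_k=0$ for $k>N$. Throughout, $C$ is any absolute constant for which the tail bound \eqref{eq:noise} below holds, as in \cite{BB}. One may take $C=9$.

\section{Rank penalized prediction}\label{sec:rank}

We begin with a prescribed rank. We then let the data choose the rank, first when $\sigma$ is known and then when it is not.

\subsection{Prediction at a fixed rank}

For $r\in[N]$, let $\mathcal{C}_r$ be the set of pairs $(A,B)\in\mathbb{R}^{n\times m}\times\mathbb{R}^{q\times p}$ with $\rank A\wedge\rank B\le r$. The predictors of \cite{BB} are
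\begin{align*}
\hat A_{0r}&=\Diag_{n,m}(\sigma_k(Y),\,k\le r), & \hat A_r&=U_Y\hat A_{0r}U_X^\top,\\
\hat B_{0r}&=\Diag_{q,p}(\sigma_k(X)^{-1},\,k\le r), & \hat B_r&=V_X\hat B_{0r}V_Y^\top.
\end{align*}

\begin{theorem}\label{th:fixed}
Let $r\in[N]$. The pair $(\hat A_r,\hat B_r)$ minimizes $\|Y-AXB\|_F^2$ over $\mathcal{C}_r$. For every $t>0$, with probability larger than $1-2\exp(-t^2(\sqrt n+\sqrt p)^2)$,
$$
\|A^*XB^*-\hat A_rX\hat B_r\|_F^2\le4\inf_{(A,B)\in\mathcal{C}_r}\|A^*XB^*-AXB\|_F^2+24C\sigma^2(1+t)^2\,r(n+p).
$$
Both assertions remain true when $Y,X,\hat A_r,\hat B_r$ are replaced by $\Sigma_Y,\Sigma_X,\hat A_{0r},\hat B_{0r}$, and $A^*,B^*$ by $A_0^*=U_Y^\top A^*U_X$, $B_0^*=V_X^\top B^*V_Y$.
\end{theorem}

This contains Theorem 2.1 and Corollary 2.2 of \cite{BB}, which have the factor $9$ in place of $4$ and are otherwise the same.

\subsection{Prediction with a selected rank}

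Given $\lambda>0$, let $\hat r$ be any minimizer over $[N]$ of $R_r+\lambda r$, where $R_r=\|Y-\hat A_rX\hat B_r\|_F^2$.

\begin{theorem}\label{th:adaptive}
Let $t>0$ and $\lambda\ge4C(1+t)^2\sigma^2(n+p)$. With probability larger than $1-2\exp(-t^2(\sqrt n+\sqrt p)^2)$,
$$
\|A^*XB^*-\hat A_{\hat r}X\hat B_{\hat r}\|_F^2\le\min_{r\in[N]}\Big\{7\tau_r+\frac72\lambda r\Big\}.
$$
\end{theorem}

Theorem 2.3 of \cite{BB} gives $9\tau_r+6\lambda r$ under the same condition on $\lambda$.

\subsection{Prediction with unknown noise level}

Fix $r_{max}\in[N]$ and $\varepsilon>0$. The data-driven rank $\bar r$ of \cite{BB} is any minimizer over $[r_{max}]$ of
$$
(1+cr)R_r,\qquad\text{where } c=\frac{1+\varepsilon}{r_{max}\vee r_Y}.
$$
Criteria of this product form were studied in \cite{Giraud}.

\begin{theorem}\label{th:driven}
For every $t>0$, with probability larger than $1-2\exp(-t^2(\sqrt n+\sqrt p)^2)$,
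\begin{align*}
\|A^*XB^*-\hat A_{\bar r}X\hat B_{\bar r}\|_F^2\le{}&4\min_{r\in[r_{max}]}\Big\{\|A^*XB^*-\hat A_rX\hat B_r\|_F^2+(1+\varepsilon)\,r\,s_{r+1}^2\Big\}\\
&+8C(3+\varepsilon)(1+t)^2\sigma^2\,r_{max}(n+p).
\end{align*}
\end{theorem}

This implies Theorem 2.7 of \cite{BB}, whose three coefficients are $9$, $6(1+\varepsilon)$ and $12C(2+\varepsilon)$.

\section{Nuclear norm penalized prediction}\label{sec:nuclear}

For the penalty $2\sqrt\lambda\,\|AXB\|_*$, where $\|S\|_*=\sum_k\sigma_k(S)$, the explicit predictors of \cite{BB} are
$$
\bar A=U_Y\Diag_{n,m}(1,\,k\le n\wedge m)\,U_X^\top,\qquad
\bar B=V_X\Diag_{q,p}\Big(\frac{(\sigma_k(Y)-\sqrt\lambda)_+}{\sigma_k(X)},\,k\le N\Big)V_Y^\top.
$$

\begin{theorem}\label{th:nuclear}
Let $t>0$ and $\lambda\ge2C(1+t)^2\sigma^2(n+p)$. With probability larger than $1-2\exp(-t^2(\sqrt n+\sqrt p)^2)$,
$$
\|A^*XB^*-\bar AX\bar B\|_F^2\le8\min_{r\in[N]}\{\tau_r+\lambda r\}.
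$$
\end{theorem}

{\bf Remark.} The bound in Theorem 3.1 of \cite{BB} is $9\tau_r+144\lambda r$. The threshold is printed there as $\lambda$. We use $\sqrt\lambda$, which has the units of a singular value and is the value their proof requires. Better constants for soft thresholding are available through convex analysis, see \cite{KLT}.

\section{Proofs}\label{sec:proofs}

{\bf Basic facts.} Weyl's inequality states that, for matrices $S$ and $T$ of the same size,
\begin{equation}\label{eq:weyl}
\sigma_{k+j}(S\pm T)\le\sigma_k(S)+\sigma_{j+1}(T),\qquad k\ge1,\ j\ge0.
\end{equation}
With $j=0$, adding or subtracting $E$ moves each singular value by at most $\delta$. With $j=r$, we get $\sigma_{k+r}(S\pm T)\le\sigma_k(S)$ whenever $\rank T\le r$.

The distribution of the noise enters only through the bound
\begin{equation}\label{eq:noise}
\P(\Omega_t)>1-2e^{-t^2(\sqrt n+\sqrt p)^2},\qquad\text{where }\Omega_t=\{\delta^2\le2C\sigma^2(1+t)^2(n+p)\}.
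\end{equation}

\subsection{Proof of Theorem~\ref{th:fixed}}

Multiplying the diagonal factors gives $\hat A_rX\hat B_r=[Y]_r$. Write the error in two ways:
$$
D=E-(Y-[Y]_r)=[Y]_r-M^*.
$$
Applying \eqref{eq:weyl} to each expression, and to $Y=M^*+E$, we get for all $k\ge1$
$$
\sigma_k(D)\le\sigma_{r+k}(Y)+\delta\le s_{r+k}+2\delta
\qquad\text{and}\qquad
\sigma_{2r+k}(D)\le s_{r+k}.
$$
Use the first bound for the $2r$ largest singular values of $D$ and the second for the others. Since $(s+2\delta)^2=3s^2+6\delta^2-2(s-\delta)^2$,
\begin{equation}\label{eq:main}
\|D\|_F^2\le\sum_{k=1}^{2r}(s_{r+k}+2\delta)^2+\tau_r\le4\tau_r+12r\delta^2.
\end{equation}

For $(A,B)\in\mathcal{C}_r$ we have $\rank(AXB)\le r$, so \eqref{eq:weyl} gives $\sigma_{r+k}(S)\le\sigma_k(S-AXB)$ for every $S\in\mathbb{R}^{n\times p}$. Summing squares yields the Eckart--Young inequality
\begin{equation}\label{eq:EY}
\|S-[S]_r\|_F^2\le\|S-AXB\|_F^2.
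\end{equation}
With $S=Y$, this shows that $(\hat A_r,\hat B_r)\in\mathcal{C}_r$ is a minimizer. With $S=M^*$, it shows that $\tau_r$ is at most the infimum in the theorem. Hence \eqref{eq:main} gives the oracle inequality on $\Omega_t$.

The last assertion follows from the change of variables $(A,B)\mapsto(U_Y^\top AU_X,\,V_X^\top BV_Y)$, which is a bijection of $\mathcal{C}_r$ and preserves all the Frobenius norms involved.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{th:adaptive}}

We work on $\Omega_t$, where $2\delta^2\le\lambda$, and fix $r\in[N]$. As in \cite[Proposition 1]{BSW}, passing from rank $k-1$ to rank $k$ changes the criterion by $\lambda-\sigma_k(Y)^2$. Therefore
$$
\sigma_{\hat r+1}(Y)\le\sqrt\lambda,\qquad\text{and}\qquad\sigma_{\hat r}(Y)\ge\sqrt\lambda\quad\text{if }\hat r>1.
$$
In the boundary case $\hat r=N$, the first bound holds because $\sigma_{N+1}(Y)\le s_{N+1}+\delta=\delta$.

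Let $P$ be the orthogonal projector on the first $\hat r$ columns of $U_Y$, and let $Q=I-P$. We use the orthogonal decomposition $[Y]_{\hat r}-M^*=PE-QM^*$, as \cite{LHZ} do for signals of known rank. We have
$$
\|QM^*\|_{op}\le\|QY\|_{op}+\delta\le\sqrt\lambda+\delta\le\sqrt{3\lambda}.
$$
So $QM^*$ maps the $k$-th column of $V_{M^*}$ to a vector of length at most $\sqrt{3\lambda}\wedge s_k$, and
$$
\|[Y]_{\hat r}-M^*\|_F^2=\|PE\|_F^2+\|QM^*\|_F^2\le\hat r\delta^2+3\lambda r+\tau_r.
$$
Any index $k$ with $r<k\le\hat r$ satisfies $s_k\ge\sqrt\lambda-\delta\ge(\sqrt2-1)\delta$, hence $\delta^2\le6s_k^2$. Thus $\hat r\delta^2\le r\delta^2+6\tau_r\le\lambda r/2+6\tau_r$, and the theorem follows.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{th:driven}}

Put $e_r=\|M^*-[Y]_r\|_F^2$ and fix $r\in[r_{max}]$. The bound \eqref{eq:main} is deterministic, so it applies at the random rank $\bar r$. If $r\le\bar r$, then $\tau_{\bar r}\le\tau_r\le e_r$ by \eqref{eq:EY}, and so $e_{\bar r}\le4e_r+12r_{max}\delta^2$.

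If $r>\bar r$, we use $R_{\bar r}\le(1+c\bar r)R_{\bar r}\le(1+cr)R_r$ and $R_r\le r_Y\sigma_{r+1}(Y)^2$ to get
$$
\|[Y]_r-[Y]_{\bar r}\|_F^2=R_{\bar r}-R_r\le crR_r\le(1+\varepsilon)\,r\,(s_{r+1}+\delta)^2.
$$
The triangle inequality then gives $e_{\bar r}\le2e_r+4(1+\varepsilon)r(s_{r+1}^2+\delta^2)$.

In both cases $e_{\bar r}\le4e_r+4(1+\varepsilon)rs_{r+1}^2+4(3+\varepsilon)r_{max}\delta^2$, which gives the claim on $\Omega_t$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem~\ref{th:nuclear}}

We work on $\Omega_t$, where $\delta\le\sqrt\lambda$ and hence $\sigma_k(Y)\le s_k+\sqrt\lambda$ for all $k$. In particular $\sigma_k(Y)\le\sqrt\lambda$ for $k>N$. The matrix
$$
\bar M=\bar AX\bar B=U_Y\Diag_{n,p}\big((\sigma_k(Y)-\sqrt\lambda)_+,\,k\le N\big)V_Y^\top
$$
therefore satisfies $\|\bar M-Y\|_{op}\le\sqrt\lambda$ and $\sigma_k(\bar M)\le s_k$. For $D=\bar M-M^*$, the first fact gives $\|D\|_{op}\le2\sqrt\lambda$. The second, together with \eqref{eq:weyl}, gives $\sigma_{2k}(D)\le\sigma_{2k-1}(D)\le2s_k$. Summing squares, for every $r\in[N]$,
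$$
\|D\|_F^2\le8\sum_{k\ge1}(\lambda\wedge s_k^2)\le8(\lambda r+\tau_r).\quad\rule{0.5em}{0.5em}
$$

\section{Auxiliary results}\label{sec:aux}

For completeness we recall the usual proofs of the two basic facts, see \cite[Theorem 3.3.16]{HJ} and \cite[Section 4.4]{Vershynin}.

\begin{lemma}
Inequality \eqref{eq:weyl} holds for all $S,T\in\mathbb{R}^{n\times p}$.
\end{lemma}

\begin{proof}
We may assume $k+j\le p$, since otherwise the left-hand side vanishes. By counting dimensions, the span of the first $k+j$ columns of $V_{S\pm T}$ contains a unit vector $x$ orthogonal to the first $k-1$ columns of $V_S$ and to the first $j$ columns of $V_T$. Then $\sigma_{k+j}(S\pm T)\le\|(S\pm T)x\|\le\|Sx\|+\|Tx\|\le\sigma_k(S)+\sigma_{j+1}(T)$.
\end{proof}

\begin{lemma}
Inequality \eqref{eq:noise} holds for all $t>0$ with $C=9$.
\end{lemma}

\begin{proof}
By comparing volumes, the unit spheres of $\mathbb{R}^n$ and $\mathbb{R}^p$ have $1/4$-nets with at most $9^n$ and $9^p$ points. Moving unit vectors $x,y$ to the nearest net points changes $x^\top Ey$ by at most $\delta/2$. So $\delta\le2\max x^\top Ey$, where the maximum is over the nets. Each $x^\top Ey$ is $\sigma$-sub-Gaussian by independence, whence $\P(\delta>z)\le9^{n+p}e^{-z^2/(8\sigma^2)}$ for $z>0$. Take $z^2=18\sigma^2(1+t)^2(n+p)$. Since $\log9<9/4$ and $(\sqrt n+\sqrt p)^2\le2(n+p)$, this probability is at most $e^{-9t^2(n+p)/4}\le e^{-t^2(\sqrt n+\sqrt p)^2}$.
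\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} N. Bettache and C. Butucea. Two-sided matrix regression. arXiv:2303.04694, 2023.

\bibitem{BSW} F. Bunea, Y. She and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. {\it Annals of Statistics}, 39(2):1282--1309, 2011.

\bibitem{Giraud} C. Giraud. Low rank multivariate regression. {\it Electronic Journal of Statistics}, 5:775--799, 2011.

\bibitem{HJ} R. A. Horn and C. R. Johnson. {\it Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{KMO} R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. {\it Journal of Machine Learning Research}, 11:2057--2078, 2010.

\bibitem{Klopp} O. Klopp. Rank penalized estimators for high-dimensional matrices. {\it Electronic Journal of Statistics}, 5:1161--1183, 2011.

\bibitem{KLT} V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. {\it Annals of Statistics}, 39(5):2302--2329, 2011.

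\bibitem{LHZ} Y. Luo, R. Han and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. {\it Linear Algebra and its Applications}, 630:225--240, 2021. arXiv:2008.01312.

\bibitem{RH} P. Rigollet and J.-C. H\"utter. {\it High-Dimensional Statistics}. Lecture notes, arXiv:2310.19244, 2023.

\bibitem{Vershynin} R. Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Yang} L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

\bibitem{ZJP} F. Zheng, Y. Jedra and A. Prouti\`ere. Near-optimal rank adaptive inference of high dimensional matrices. In {\it Proceedings of AISTATS}, 2026. arXiv:2510.08117.

\end{thebibliography}

\end{document}
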